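# Minimax Regret for Online Target Tracking in Demand-Side Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

A control unit must steer a population of electrical devices towards a consumption target that changes every day, while learning how consumers behave. For $T$ days of $N$ steps, $J$ possible targets and $M$ observed devices, the Online Target Tracker (OTT) has a regret bound of order $LN\sqrt{T/M}+\beta JN^2\log^2T$, up to further logarithms, for $L$-Lipschitz and $\beta$-smooth losses. We improve both terms without increasing the daily computation. The first becomes $G\sqrt{NT/M}+\beta(N/M)\log T$, where $G\le L$ is the size of the gradient at the optimum. The total regret is therefore polylogarithmic when the targets can be tracked exactly. The cost proportional to $J$ no longer grows with $T$. If devices may draw their policy at the start of the day, the result extends to general smooth convex losses, and each target costs only $O(\beta\log N)$ for On/Off devices. The two statistical terms then match lower bounds up to universal constants. No bound depends on the number of states.

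**Keywords:** Thermostatically controlled loads, Online learning, Minimax regret, Markov decision process

## 1 Introduction

Water-heaters and air conditioners can shift their consumption in time, which makes them useful for absorbing the fluctuations of renewable generation. To exploit this flexibility, a control unit has to send them a new policy every day, before it knows the habits of their users.

Marin Moreno, Brégère, Gaillard and Oudjane [1] cast this task as online learning in an episodic Markov decision process (MDP). Their main result, Theorem 4.1, states that with probability $1-\delta$ the regret of their algorithm OTT satisfies

$$R_T\le 2NL\sqrt{\frac{2T}{M}\log\frac{N|\mathcal X||\mathcal A|T}{\delta}}+\beta\Big(2N^2J\log(|\mathcal A|T)\log T+2N+JN\log|\mathcal A|\Big).\tag{1}$$

We make three contributions.

- In the target tracking model of [1], we replace the factor $LN$ by $G\sqrt N$, up to logarithms. For the quadratic loss, $G$ is the tracking error of the best policy, so the $\sqrt T$ term vanishes for reachable targets. The cost per target falls from $\beta N^2\log^2T$ to $\tilde O(\beta\sqrt N)$, independently of $T$.
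- With mixed policies, we treat every convex loss that is smooth on the affine hull of the state-action distributions. The leading term becomes $G\sqrt{N\log|\mathcal A|\,T/M}$, with no other logarithm, and the cost per target is logarithmic in $N$.
- We prove lower bounds for both statistical terms, valid for every algorithm.

### 1.1 Problem Context

Write $[s]:=\{1,\dots,s\}$. The state and action spaces $\mathcal X$ and $\mathcal A$ are finite, with $|\mathcal A|\ge2$. A device starts from $(x_0,a_0)\sim\mu_0$ and follows

$$x_n=g_n(x_{n-1},a_{n-1},\varepsilon_n),\qquad a_n\sim\pi_n(\cdot|x_n),\qquad n\in[N].$$

The maps $g_n$ and the law $\mu_0$ are known. The noises are independent across steps, devices and days. Their laws depend only on $n$ and are unknown. They define the transition kernel $p=(p_n)$. For any kernel $q$, let $\mu^{\pi,q}$ be the sequence of state-action distributions of $\pi$, and let $\mathcal M^q$ be the convex set of all such sequences.

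On day $t$ the control unit receives a target $\gamma^t$ from a known set $\Upsilon$ of size $J$. It chooses a policy $\pi^t$ and then observes the noises of $M$ devices. Its regret is

$$R_T:=\sum_{t=1}^T\Big(F(\mu^{\pi^t,p};\gamma^t)-\min_{\mu\in\mathcal M^p}F(\mu;\gamma^t)\Big).$$

### 1.2 Related Work

Minimizing a convex function of $\mu^{\pi,p}$ is called concave utility reinforcement learning (CURL) [3, 4]. OTT builds on the mirror descent method MD-CURL [2], whose closed-form step we also use. Later work treats fully unknown kernels and adversarial losses [5], with regret polynomial in $|\mathcal X|$. We know of no earlier improvement of (1) in its own setting.

The first term of (1) is imported from [2]. The concentration lemma behind it is stated for a fixed test function, whereas the policies played depend on the data. Our proofs do not use that result and handle this dependence explicitly.

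For linear losses, MDPs with exogenous inputs are studied in [6, 7, 8]. In that case the $\sqrt N$ dependence is familiar, up to logarithms, from the total variance argument of [9]. Our lower bounds adapt the rare-transition instances of [9]. Mirror descent with fresh transition samples is analysed in [10]. Wang [11] uses covers to plan uniformly over a convex hull of rewards, which is close to our Appendix B. These works do not address nonlinear losses or a daily budget shared between targets.

Several of our tools come from stochastic optimization. These are accelerated mirror descent [12, 13], rates that improve when the optimum is easy [14, 15], running estimates of an inner expectation [16, 17], and auxiliary iterates used only in the analysis [18]. We also use the PAC-Bayesian change of measure [19]. Viewing an empirical model as an average of independent simulations goes back to Hoeffding's treatment of U-statistics [20]; see [21] for MDPs.

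## 2 General Problem Formulation

Let $\mathcal K:=(\Delta_{\mathcal X\times\mathcal A})^N$ and $\|v\|:=\max_n\|v_n\|_1$, so that $\mathcal K$ has diameter $2$. On the directions of the affine hull $\operatorname{aff}\mathcal K$, the dual norm is

$$\|\theta\|_*=\tfrac12\sum_{n=1}^N(\max\theta_n-\min\theta_n).$$

We set $D_0:=N\log|\mathcal A|$. The letter $C$ denotes universal constants.

**Losses.** A *smooth loss* is a convex function on $\operatorname{aff}\mathcal K$ with $\|\nabla F(u)-\nabla F(v)\|_*\le\beta\|u-v\|$, for a known $\beta>0$. A *tracking loss* has the form that defines the target tracking problem in [1, Section 2]:

$$F(\mu;\gamma)=\sum_{n=1}^Nf_n(\mu_n(\varphi);\gamma_n).$$

Here $\varphi:\mathcal X\to[0,1]$ is the consumption, with minimum $0$ and maximum $1$. Each $f_n$ is convex, and $F$ is $\beta$-smooth on $\mathcal K$.

Every tracking loss is a smooth loss with the same $\beta$. Indeed, its smoothness constant on $\mathcal K$ equals $\frac14\sum_n\operatorname{Lip}(f_n')$. The upper bound follows from $|v_n(\varphi)|\le\|v\|/2$ for every direction $v$. The lower bound follows by moving, at every step, the same small mass between a state with $\varphi=0$ and a state with $\varphi=1$. Extending each $f_n$ affinely outside $[0,1]$ preserves this constant.

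For a fixed target, let $\mu^*=\mu^{\pi^*,p}$ be a minimizer over $\mathcal M^p$, and put

$$\bar F:=F-F(\mu^*),\qquad G:=\|\nabla F(\mu^*)\|_*.$$

In the online problem, $G$ is the maximum over targets. If $F$ is $L$-Lipschitz on $\mathcal K$, then $G\le L$. For the quadratic loss, $G=\sum_n|\mu_n^*(\varphi)-\gamma_n|$. Our algorithms know neither $G$ nor $L$.

With $B(u,v):=F(u)-F(v)-\langle\nabla F(v),u-v\rangle$, smooth losses satisfy the standard inequalities

$$\frac1{2\beta}\|\nabla F(u)-\nabla F(v)\|_*^2\le B(u,v)\le\frac\beta2\|u-v\|^2.\tag{2}$$

In particular, $\bar F\le2G+2\beta$ on $\mathcal K$.

**Policies.** The policies of Section 1.1 are *Markov*. A *mixed* policy, as in [3, 4], is a finite distribution over Markov policies, from which each device draws at the start of the day. Its state-action distribution is the corresponding average. This average lies in $\mathcal M^p$, so the benchmark in $R_T$ is unchanged.

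For a policy $\pi$ with positive entries, define

$$\Gamma(\mu,\pi):=\sum_{n=1}^N\sum_{x,a}\mu_n(x,a)\log\frac{\mu_n(a|x)}{\pi_n(a|x)}.$$

This function is convex in $\mu$. Moreover, $\Gamma(\mu^{\sigma,q},\pi)$ is the Kullback-Leibler divergence between the trajectory laws of $\sigma$ and $\pi$ under $q$. Let $\pi^0$ be the uniform policy. By Pinsker's inequality and the definition,

$$\|\mu^{\sigma,q}-\mu^{\pi,q}\|^2\le2\Gamma(\mu^{\sigma,q},\pi),\qquad0\le\Gamma(\mu,\pi^0)\le D_0.\tag{3}$$

## 3 Offline Optimization Setting

We first consider one target. An *$m$-sample kernel* is

$$q_n(\cdot|x,a)=\frac1m\sum_{i=1}^m\delta_{g_n(x,a,\varepsilon^i_n)},$$

built from $m$ observed noise sequences. We always take $m$ even.

### 3.1 Mirror Steps in a Sampled Model

Given a positive policy $\pi$, a cost $c=(c_n)$ and a kernel $q$, the step $\pi^+=\mathrm{MD}(\pi,c,q)$ of [2] sets $V_{N+1}=0$ and, backwards in $n$,

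$$Q_n=c_n+q_{n+1}V_{n+1},\qquad V_n(x)=-\log\sum_a\pi_n(a|x)e^{-Q_n(x,a)},\qquad\pi_n^+=\pi_ne^{V_n-Q_n}.\tag{4}$$

Here $q_nV(x,a):=\sum_{x'}q_n(x'|x,a)V(x')$. Adding a constant to $c_n$ does not change $\pi^+$. A *pass* is one evaluation of (4) or of some $\mu^{\pi,q}$. OTT makes four passes per day.

For any functions $V_1,\dots,V_N$, put $\xi(\mu):=\sum_{n=1}^N\langle\mu_{n-1},(q_n-p_n)V_n\rangle$. For $\mu\in\mathcal M^p$, the flow equations give

$$\sum_{n=1}^N\langle\mu_n,V_n-q_{n+1}V_{n+1}\rangle=\langle\mu_0,q_1V_1\rangle-\xi(\mu).\tag{5}$$

In (4) we have $\log(\pi_n^+/\pi_n)=V_n-Q_n$, and therefore

$$\langle c,\mu\rangle+\Gamma(\mu,\pi)+\xi(\mu)=\langle\mu_0,q_1V_1\rangle+\Gamma(\mu,\pi^+).\tag{6}$$

For $\mu\in\mathcal M^q$, (6) holds without $\xi$.

Thus a step in the sampled model is an exact step in the true model with a perturbed cost. The next lemma shows that the perturbation costs $\|c\|_*^2/m$ on average, with no factor $N$ or $|\mathcal X|$.

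**Lemma 3.1.** *Fix $\pi$ and $c$ with $\|c\|_*\le m/128$. Let $q$ be an $m$-sample kernel, $\pi^+=\mathrm{MD}(\pi,c,q)$ and $\mu^+=\mu^{\pi^+,p}$. Then*

$$\langle c,\mu^+-\mu^*\rangle\le\Gamma(\mu^*,\pi)-\Gamma(\mu^*,\pi^+)-\tfrac12\Gamma(\mu^+,\pi)+Y,$$

*where $\mathbb Ee^{\lambda Y}\le\exp(68\lambda\|c\|_*^2/m)$ for all $0\le\lambda\le1/N$.*

The estimate $\mu^{\pi,q}$ can be far from $\mu^{\pi,p}$ in norm when $|\mathcal X|>m$. It is nevertheless accurate when measured by a smooth function.

**Lemma 3.2.** *Let $H\ge0$ be convex and $\beta'$-smooth on the directions of $\operatorname{aff}\mathcal K$, with $\beta'\le m/4$. For a fixed $\pi$ and an $m$-sample kernel $q$,*

$$\log\mathbb E\exp H(\mu^{\pi,q}-\mu^{\pi,p})\le(1+4\beta'/m)H(0)+4\beta'/m.$$

Both lemmas are proved in Appendix A.

### 3.2 Algorithmic Approaches

Fix any point $\bar\mu\in\mathcal K$.

**Markov policies.** The first routine solves a regularized problem in one sampled model. Its iterates converge linearly, so it can return the last one.

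> **Algorithm 1: Regularized Tracker**
>
> Input: $K\ge1$ and an $m$-sample kernel $q$. Write $\pi[c]:=\mathrm{MD}(\pi^0,c,q)$.
>
> Set $\alpha=\min\{6\log(2K)/K,\ (8D_0)^{-1/2}\}$ and $\Lambda=1/(2\beta\alpha^2)$.
>
> Set $c^0=\Lambda\nabla F(\bar\mu)$ and $u^0=z^0=\mu^{\pi[c^0],q}$. For $k=1,\dots,K$:
>
> 1. $\theta^k=\nabla F\big((1-\alpha)u^{k-1}+\alpha z^{k-1}\big)$ and $c^k=(1-\alpha)c^{k-1}+\alpha\Lambda\theta^k$.
> 2. $z^k=\mu^{\pi[c^k],q}$ and $u^k=(1-\alpha)u^{k-1}+\alpha z^k$.
>
> Return $\pi[c^K]$.

**Proposition 3.3.** *Let $F$ be a tracking loss, $r\ge0$ and $D=N\log(N|\mathcal A|Km)+r$. With probability at least $1-e^{-r}$, the output $\pi$ of Algorithm 1 satisfies*

$$\bar F(\mu^{\pi,p})\le C\left(G\sqrt{\frac Dm}+\frac{\beta D}m+\beta\min\Big\{1,\frac{D_0\log^2(2K)}{K^2}\Big\}\right).$$

**Mixed policies.** The second routine uses each observation once. It keeps an estimate $u^k$ that moves twice as fast as the average it returns. This difference of speeds lets us transfer guarantees from the estimate to the true model. The learning rates are normalized by the observed gradients, which gives the adaptation to $G$.

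> **Algorithm 2: Averaged Tracker**
>
> Input: $K\ge1$, $D\ge D_0$, and independent $m$-sample kernels $(q'_k,q_k,q''_k)_{k\in[K]}$.
>
> Set $b=\sqrt{mD/K}$, $\rho=\min\{m,K+D\}/(8K)$, $W_0=0$ and $u^0=\bar\mu$. For $k=1,\dots,K$:
>
> 1. Let $G_k=\|\nabla F(u^{k-1})\|_*$, with $b/0=\infty$. Take $\tau_1=\min\{b/G_1,\ \rho/\beta\}$, and for $k\ge2$ take $\tau_k=\min\{b/G_k,\ \sqrt{\rho W_{k-1}/\beta},\ W_{k-1}\}$.
> 2. $W_k=W_{k-1}+\tau_k$ and $\kappa_k=\min\{1,2\tau_k/W_k\}$.
> 3. $y^k=(1-\kappa_k)u^{k-1}+\kappa_k\mu^{\pi^{k-1},q'_k}$.
> 4. $\pi^k=\mathrm{MD}(\pi^{k-1},\tau_k\nabla F(y^k),q_k)$.
> 5. $u^k=(1-\kappa_k)u^{k-1}+\kappa_k\mu^{\pi^k,q''_k}$.
>
> Return the mixed policy giving weight $\tau_k/W_K$ to $\pi^k$.

**Proposition 3.4.** *Let $F$ be a smooth loss and $r\ge0$. With probability at least $1-e^{-r}$, the output $\pi$ of Algorithm 2 satisfies*

$$\bar F(\mu^{\pi,p})\le C\Big(1+\frac{Nr}D\Big)^2\left(G\sqrt{\frac D{mK}}+\frac{\beta D}{mK}+\frac{\beta D}{K(K+D)}\right).$$

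The two propositions are proved in Appendices B and C.

## 4 Online Learning Setting

### 4.1 Learning the Noises and Scheduling the Targets

OTT works on a target only when it is requested. We instead work on all targets in turn.

> **Algorithm 3: Round-Robin Tracker (RRT)**
>
> Input: a routine, either Algorithm 1 or Algorithm 2. Group the days into rounds of $6J$ days.
>
> 1. For $K=1,2,4,\dots$, perform one run of length $K$ for each target during rounds $K+1,\dots,2K$, at one iteration per round. Serve the requests of rounds $2K+1,\dots,4K$ with these outputs.
> 2. Algorithm 1 uses the data of rounds $1,\dots,K$, so $m=6MJK$. Each iteration of Algorithm 2 uses the three thirds of the preceding round, so $m=2MJ$.
> 3. On a day $t\le12J$, run the routine for $\gamma^t$ with $K=1$ on past data, with $m=2\lfloor M(t-1)/6\rfloor$. Play $\pi^0$ if $m=0$.

A run needs at most four passes per round. After day $12J$, RRT therefore needs at most **one pass per day**. Item 3 adds at most three passes, since the last forward pass can be omitted. The kernels are maintained by running counts, as in OTT.

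### 4.2 Round-Robin Tracker Regret Analysis

**Theorem 4.1 (Main result).** *There is a universal constant $C$ such that the following statements hold for all $T,M,J\ge1$ and $\delta\in(0,1)$.*

*(i) For tracking losses, RRT with Algorithm 1 plays Markov policies. Let $D_1:=N\log(N|\mathcal A|MT)+\log(J/\delta)$. With probability at least $1-\delta$, simultaneously for all target sequences,*

$$R_T\le C\left(G+G\sqrt{\frac{D_1T}M}+\frac{\beta D_1}M\log(2T)+\beta J\sqrt{D_0}\,\log(2+D_0)\right).$$

*(ii) For smooth losses, RRT with Algorithm 2 and $D=D_0$ plays mixed policies. For every fixed target sequence,*

$$\mathbb ER_T\le C\left(G+G\sqrt{\frac{DT}M}+\frac{\beta D}M\log(2T)+\beta J\log(2+D)\right).$$

*If instead $D=D_0+N\log\big(J(12J+\log_2T)/\delta\big)$, the same expression bounds $R_T$ with probability at least $1-\delta$, simultaneously for all target sequences.*

Part (i) compares directly with (1). Up to logarithms, the $\sqrt T$ term is smaller by a factor $\sqrt N\,L/G$. The last two terms are smaller than the second term of (1) by factors $JMN$ and $N^{3/2}$, respectively. The additive $G$ pays for the days without data.

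*Proof.* The uniform policy is played by default on at most six days, at total cost $12(G+\beta)$.

On any other day $t$, the policy comes from a run of length $K_t$ and sample size $m_t$. Here $m_t$ means $m$ for Algorithm 1 and $mK$ for Algorithm 2. A run of length $K$ is used only up to day $24JK$. Items 2 and 3 then give

$$K_t\ge\lceil t/(24J)\rceil,\qquad Mt/12\le m_t\le MT.$$

The noises do not depend on the policies played. We may therefore define the runs of item 3 for every target, whether or not it is requested. At most $J(12J+\log_2T)$ runs can then be used. For the high-probability statements, apply Proposition 3.3 or 3.4 to all of them with $r=\log(J(12J+\log_2T)/\delta)$. For the statement in expectation, integrate the tail in Proposition 3.4, using $N/D_0\le1/\log2$.

In each case the regret splits into an estimation part and an optimization part. Take $D=D_1$ in case (i). The estimation part is at most

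$$C\sum_{t=1}^T\Big(G\sqrt{\frac D{Mt}}+\frac{\beta D}{Mt}\Big)\le C\Big(2G\sqrt{\frac{DT}M}+\frac{\beta D}M(1+\log T)\Big).$$

The last term of each proposition is nonincreasing in the integer $K$. The optimization part is therefore at most $24J$ times its sum over $K\ge1$. It remains to note that

$$\sum_{K\ge1}\min\Big\{1,\frac{D_0\log^2(2K)}{K^2}\Big\}\le C\sqrt{D_0}\log(2+D_0),\qquad\sum_{K\ge1}\frac D{K(K+D)}\le1+\log(1+D).$$

For the first sum, split at $K=\lceil\sqrt{D_0}\log(2+D_0)\rceil$. For the second, compare with an integral. ∎

**Remark 4.2.** The set $\Upsilon$ is needed only to limit computation. Running Algorithm 2 afresh each day on stored data, with $K$ and $m$ of order $\sqrt{Mt}$, handles an arbitrary fixed target sequence. The expected bound in (ii) then holds with its last term replaced by $\beta$.

### 4.3 Lower Bounds

**Theorem 4.3.** *Let $N\ge4$ and $G,\beta>0$. Consider any algorithm, with unlimited computation and mixed policies allowed.*

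*(a) There is an instance with one target and a linear tracking loss of gradient norm $G$ on which*

$$\mathbb ER_T\ge\frac G{64}\min\Big\{T,\sqrt{\frac{D_0T}M}\Big\}.$$

*(b) Let $t_0=\lceil D_0/M\rceil$ and $T\ge2t_0$. There is an instance with at most $J$ targets, and $\beta$-smooth tracking losses whose gradients vanish at the optimum, on which*

$$\mathbb ER_T\ge2^{-14}\,\frac{\beta D_0}M\min\Big\{J,\ \lfloor N/2\rfloor-1,\ \lfloor\log_2(T/t_0)\rfloor\Big\}.$$

The proof is in Appendix D. The $\sqrt T$ term of Theorem 4.1(ii) is thus optimal up to a constant once $MT\ge D_0$. The $\log T$ term is optimal up to a constant when $T\ge4t_0^2$ and $\min\{J,N\}\ge\log T$.

## 5 Conclusion and Future Works

The leading term of the minimax regret for online target tracking is $G\sqrt{N\log|\mathcal A|\,T/M}$. It is attained with a constant number of passes per day, and the cost of serving several targets does not grow with the number of days.

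We do not know whether the terms proportional to $J$ are optimal under this budget. We also do not know whether Markov policies can attain the bound of part (ii) for all smooth losses. Our constants are large and have not been optimized, and we have not evaluated the algorithms numerically.

## Appendix A Proofs of Lemmas 3.1 and 3.2

Both routines rely on the following inequality.

**Lemma A.1.** *Let $q$ be an $m$-sample kernel. Let $V_n:\mathcal X\to[0,s]$ depend only on the sampled noises of steps after $n$, and let $V_{N+1}=0$. Fix a positive policy $\pi$ and $0<\ell\le m/(2s)$. There is a random variable $Z>0$ with $\mathbb EZ\le1$ and the following property. For every policy $\sigma$, possibly data-dependent, such that*

$$d_n(x):=V_n(x)-\sum_a\sigma_n(a|x)\,q_{n+1}V_{n+1}(x,a)\ge0\quad\text{for all }n,x,$$

*the distribution $\mu=\mu^{\sigma,p}$ satisfies*

$$-\xi(\mu)\le\frac{\Gamma(\mu,\pi)+\log Z}\ell+\frac{4\ell s}m\sum_n\langle\mu_n,d_n\rangle.$$

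*Proof.* Let $\eta=2\ell/m$ and $h(v)=v-\eta v^2$. Since $\eta s\le1$, the concave function $h$ is $1$-Lipschitz on $[0,s]$. Put $\chi_n:=p_n(h\circ V_n)-h(q_nV_n)$.

Fix $(n,x,a)$ and condition on the noises after step $n$. The $m$ variables $V_n(g_n(x,a,\varepsilon_n^i))$ are then i.i.d., with some variance $v$. Let $U_1,\dots,U_{m/2}$ be their averages over disjoint pairs. We have

$$\mathbb Eh(U_i)=p_n(h\circ V_n)(x,a)+\eta v/2,\qquad\operatorname{Var}h(U_i)\le v/2.$$

By concavity,

$$\ell\chi_n(x,a)\le-\ell\eta v/2+\sum_{i=1}^{m/2}\eta\big(\mathbb Eh(U_i)-h(U_i)\big).$$

Each summand is at most $1$. Using $e^y\le1+y+y^2$ for $y\le1$, the conditional expectation of $e^{\ell\chi_n(x,a)}$ is at most $\exp(-\ell\eta v/2+m\eta^2v/4)=1$.

For a fixed trajectory, let $\chi:=\sum_n\chi_n(x_{n-1},a_{n-1})$. Integrating the noises in the order $n=1,\dots,N$ gives $\mathbb Ee^{\ell\chi}\le1$. Let $Z$ be the average of $e^{\ell\chi}$ under the trajectory law of $(\pi,p)$. Then $\mathbb EZ\le1$, and the Donsker-Varadhan inequality gives

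$$\ell\sum_n\langle\mu_{n-1},\chi_n\rangle\le\Gamma(\mu,\pi)+\log Z.$$

By the definition of $h$,

$$-\xi(\mu)=\sum_n\langle\mu_{n-1},\chi_n\rangle+\eta\sum_n\big\langle\mu_{n-1},p_n(V_n^2)-(q_nV_n)^2\big\rangle.$$

By the flow equations, and then Jensen's inequality over actions, the last sum is at most

$$\sum_n\big\langle\mu_n,V_n^2-(q_{n+1}V_{n+1})^2\big\rangle\le\sum_n\big\langle\mu_n,V_n^2-(V_n-d_n)^2\big\rangle\le2s\sum_n\langle\mu_n,d_n\rangle.\qquad∎$$

*Proof of Lemma 3.1.* Shift each $c_n$ to have minimum zero, and put $s=2\|c\|_*\le m/64$. The case $s=0$ is trivial. The functions $V_n$ in (4) lie in $[0,s]$ and depend only on the noises after step $n$.

For $\sigma=\pi^+$, (4) gives

$$d_n(x)=\sum_a\pi_n^+(a|x)c_n(x,a)+\mathrm{KL}\big(\pi_n^+(\cdot|x)\,\|\,\pi_n(\cdot|x)\big)\ge0.$$

Hence $\sum_n\langle\mu_n^+,d_n\rangle\le s+\Gamma(\mu^+,\pi)$. Lemma A.1 with $\ell=4$ yields

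$$-\xi(\mu^+)\le\tfrac12\Gamma(\mu^+,\pi)+16s^2/m+\tfrac14\log Z.$$

Subtract (6) at $\mu^*$ from (6) at $\mu^+$. This gives the claimed inequality with $Y=\xi(\mu^*)+16s^2/m+\frac14\log Z$.

Given the later noises, the $n$-th term of $\xi(\mu^*)$ is a centered average of $m$ i.i.d. variables in $[0,s]$. Hoeffding's lemma gives $\mathbb Ee^{2\lambda\xi(\mu^*)}\le e^{N\lambda^2s^2/(2m)}$. Also $\mathbb EZ^{\lambda/2}\le1$. For $\lambda\le1/N$, Cauchy-Schwarz gives $\mathbb Ee^{\lambda Y}\le e^{17\lambda s^2/m}$. ∎

*Proof of Lemma 3.2.* At each step, permute the $m$ sampled noises by an independent uniform permutation. Simulate $m$ devices under $\pi$, giving device $i$ the $i$-th permuted noises and its own independent randomness.

Given the data, each trajectory has the law of $(\pi,q)$. Unconditionally, the trajectories are i.i.d. with the law of $(\pi,p)$. Let $\zeta_i$ be the state-action indicator vector of trajectory $i$ minus $\mu^{\pi,p}$, and let $S_i=(\zeta_1+\dots+\zeta_i)/m$. Then $\mu^{\pi,q}-\mu^{\pi,p}=\mathbb E[S_m\mid\text{data}]$. By Jensen's inequality, it suffices to bound $\mathbb Ee^{H(S_m)}$.

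Smoothness gives

$$H(S_i)\le H(S_{i-1})+\langle\nabla H(S_{i-1}),\zeta_i\rangle/m+2\beta'/m^2.$$

The inner product is centered and lies in an interval of length $2\|\nabla H(S_{i-1})\|_*$. Since $H\ge0$, we have $\|\nabla H\|_*^2\le2\beta'H$. Hoeffding's lemma gives, for $\ell\ge0$,

$$\log\mathbb E[e^{\ell H(S_i)}\mid S_{i-1}]\le(\ell+\ell^2\beta'/m^2)H(S_{i-1})+2\ell\beta'/m^2.$$

Take $\ell_i=1+4\beta'(m-i)/m^2\le2$. Then $\ell_i+\ell_i^2\beta'/m^2\le\ell_{i-1}$. Iterating from $i=m$ down to $1$ proves the lemma. ∎

## Appendix B Proof of Proposition 3.3

***Step 1: Optimization in the sampled model.*** Let $\psi=\Gamma(\cdot,\pi^0)$ and $P=\Lambda F+\psi$. Let $\mu^\circ$ minimize $P$ on $\mathcal M^q$. By (6), for $\mu\in\mathcal M^q$,

$$\langle c^k,\mu-z^k\rangle+\psi(\mu)-\psi(z^k)=\Gamma(\mu,\pi[c^k]).\tag{B1}$$

Each $c^k/\Lambda$ is a convex combination of gradients at points of $\mathcal K$. Convexity and (B1) therefore give

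$$P(z^k)-P(\mu^\circ)+\Gamma(\mu^\circ,\pi[c^k])\le\langle\Lambda\nabla F(z^k)-c^k,z^k-\mu^\circ\rangle\le2\Lambda\beta\|z^k-\mu^\circ\|.\tag{B2}$$

Put $\Psi_k:=P(u^k)-P(\mu^\circ)+\Gamma(\mu^\circ,\pi[c^k])$. By (B2), $\Psi_0\le2/\alpha^2$.

Convexity and smoothness at the point where $\theta^k$ is evaluated give

$$F(u^k)\le(1-\alpha)F(u^{k-1})+\alpha F(\mu^\circ)+\alpha\langle\theta^k,z^k-\mu^\circ\rangle+\tfrac{\beta\alpha^2}2\|z^k-z^{k-1}\|^2.$$

By (B1), the function

$$\mu\mapsto\alpha\big(\Lambda\langle\theta^k,\mu\rangle+\psi(\mu)\big)+(1-\alpha)\Gamma(\mu,\pi[c^{k-1}])-\Gamma(\mu,\pi[c^k])$$

is constant on $\mathcal M^q$. Equate its values at $z^k$ and $\mu^\circ$, and use the convexity of $\psi$. We obtain

$$\Psi_k\le(1-\alpha)\Psi_{k-1}+\tfrac14\|z^k-z^{k-1}\|^2-(1-\alpha)\Gamma(z^k,\pi[c^{k-1}])\le(1-\alpha)\Psi_{k-1},$$

by (3) and $\alpha\le1/2$. Hence $\|z^K-\mu^\circ\|\le2e^{-\alpha K/2}/\alpha$.

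Since $0\le\psi\le D_0$, (B2) yields

$$E_{\rm opt}:=F(z^K)-\min_{\mathcal M^q}F\le2\beta\alpha^2D_0+2\beta\|z^K-\mu^\circ\|.$$

This is always at most $5\beta$. If $\alpha=6\log(2K)/K$, it is at most $72\beta D_0\log^2(2K)/K^2+2\beta/K^2$. Otherwise $D_0\log^2(2K)/K^2\ge1/288$. In both cases,

$$E_{\rm opt}\le C\beta\min\{1,D_0\log^2(2K)/K^2\}.$$

***Step 2: Consumption of one policy.*** Let $\sigma$ be $\pi^*$, or $\pi[c]$ for a deterministic $c$. Then $\sigma_n$ depends only on the noises after step $n$.

Fix $i\in[N]$ and $\tilde\varphi\in\{\varphi,1-\varphi\}$. For $n\le i$, let $V_n(x)$ be the expectation of $\tilde\varphi(x_i)$ under $(\sigma,q)$ started from $x_n=x$. Set $V_n=0$ for $n>i$. Lemma A.1 applies with $s=1$, $\pi=\pi^0$, $d_i=\tilde\varphi$, and $d_n=0$ otherwise. Together with (5), it gives

$$\mu_i^{\sigma,p}(\tilde\varphi)-\mu_i^{\sigma,q}(\tilde\varphi)\le\frac{D_0+\log Z}\ell+\frac{4\ell}m.\tag{B3}$$

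***Step 3: Covering the possible outputs.*** For a tracking loss, $c^k=(\lambda^k_n\varphi)_n$ with $\lambda^k\in\mathbb R^N$. The vector $\lambda^0$ is deterministic, and

$$\|\lambda^K-\lambda^0\|_1=2\|c^K-c^0\|_*\le2/\alpha^2.$$

This $\ell_1$-ball has a net of precision $1/(Nm)$ and size $\mathcal N\le(1+4Nm/\alpha^2)^N$.

Replacing $\lambda^K$ by its nearest net point changes every $Q_n$ and $V_n$ in (4) by at most $1/(Nm)$. It thus changes every log-probability by at most $2/(Nm)$. By (3), the consumption at each step changes by at most $1/\sqrt m$, under either kernel.

Let $D'=D_0+\log(2N(\mathcal N+1))+r$. Since $\alpha^{-2}\le K^2+8D_0$, we have $1\le D'\le CD$. If $D'\le m$, apply (B3) with $\ell=\frac12\sqrt{mD'}$ to $\pi^*$ and to all net points. By Markov's inequality and a union bound, with probability at least $1-e^{-r}$,

$$|\mu_i^{\sigma,p}(\varphi)-\mu_i^{\sigma,q}(\varphi)|\le\epsilon:=6\sqrt{D'/m}\qquad\text{for all }i\in[N],\ \sigma\in\{\pi^*,\pi[c^K]\}.$$

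If $D'>m$, this holds trivially.

***Final step.*** Let $\mu=\mu^{\pi[c^K],p}$. Optimality of $\mu^*$ gives $B(\mu,\mu^*)\le\bar F(\mu)$. By convexity and (2),

$$F(\mu)-F(z^K)\le2\epsilon\|\nabla F(\mu)\|_*\le2\epsilon\Big(G+\sqrt{2\beta\bar F(\mu)}\Big)\le2\epsilon G+\tfrac12\bar F(\mu)+4\beta\epsilon^2.$$

Since $\sum_n\operatorname{Lip}(f_n')\le4\beta$, we also have

$$\bar F(z^K)\le E_{\rm opt}+\bar F(\mu^{\pi^*,q})\le E_{\rm opt}+2\epsilon G+2\beta\epsilon^2.$$

Adding the two inequalities gives $\bar F(\mu)\le8\epsilon G+12\beta\epsilon^2+2E_{\rm opt}$. ∎

## Appendix C Proof of Proposition 3.4

***Preliminaries.*** If $mK<2^{16}D$, the bound $\bar F\le2G+2\beta$ proves the claim. Assume otherwise, so that $b\le m/256$. We have $\rho^2\le m(K+D)/(64K^2)$ and $D\ge\log2$, hence $\rho\le b/5$. The learning rates satisfy

$$\beta\tau_k^2\le\rho W_k,\qquad\beta\tau_k\kappa_k\le2\rho,\qquad\beta W_k\kappa_k^2\le4\rho.$$

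Since $\|y^k-u^{k-1}\|\le2\kappa_k$,

$$\|\tau_k\nabla F(y^k)\|_*\le b+4\rho\le2b\le m/128.\tag{C1}$$

Let $\mu^k=\mu^{\pi^k,p}$ and $\nu^k=W_k^{-1}\sum_{i=1}^k\tau_i\mu^i$. The output has distribution $\nu^K$. Reflect the estimate $u^k$ through $\nu^k$, and define

$$w^k:=2\nu^k-u^k,\qquad\Phi_k:=\tfrac12\big(\bar F(u^k)+\bar F(w^k)\big),\qquad\Psi_k:=W_k\Phi_k+\Gamma(\mu^*,\pi^k).$$

Set $\Phi_0=0$, so that $\Psi_0\le D$. By convexity, $\Phi_k\ge\bar F(\nu^k)\ge0$. Since $\nu^k\in\mathcal M^p$, we also have $B(u^k,\mu^*)+B(w^k,\mu^*)\le2\Phi_k$. Therefore (2) gives

$$G_{k+1}\le G+2\sqrt{\beta\Phi_k}\qquad(k\ge1).\tag{C2}$$

***Step 1: One iteration.*** Fix $k$ and drop it from $\tau$, $\kappa$ and $y$. Put $\theta=\nabla F(y)$ and

$$\bar y=(1-\kappa)u^{k-1}+\kappa\mu^{k-1},\qquad\bar u=(1-\kappa)u^{k-1}+\kappa\mu^k,\qquad\bar w=2\nu^k-\bar u.$$

With $\zeta'=\mu^{\pi^{k-1},q_k'}-\mu^{k-1}$ and $\zeta''=\mu^{\pi^k,q_k''}-\mu^k$, we have

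$$y=\bar y+\kappa\zeta',\qquad u^k=\bar u+\kappa\zeta'',\qquad w^k=\bar w-\kappa\zeta''.$$

Define

$$H_1(\zeta)=\frac{2\tau}\kappa B(\bar y+2\kappa\zeta,\bar y),\qquad H_2(\zeta)=\frac{W_k}2\big(\bar F(\bar u+\kappa\zeta)+\bar F(\bar w-\kappa\zeta)\big).$$

Both functions are convex and nonnegative. Their smoothness constants are at most $16\rho\le2m/K$ and $4\rho\le m/(2K)$, respectively. Moreover, $H_1(0)=0$ and $H_2(\zeta'')=W_k\Phi_k$.

By convexity at $y$,

$$\bar F(\bar u)\le(1-\kappa)\bar F(u^{k-1})+\kappa\langle\theta,\mu^k-\mu^*\rangle+B(\bar u,y).$$

For $k\ge2$, we have $\kappa=2\tau/W_k$, and a direct computation gives

$$\bar w=(1-\kappa/2)w^{k-1}+(\kappa/2)u^{k-1}.$$

For $k=1$, we have $\kappa=1$ and $\bar w=\bar u$. In both cases, convexity yields

$$H_2(0)\le W_{k-1}\Phi_{k-1}+\tau\langle\theta,\mu^k-\mu^*\rangle+\frac\tau\kappa B(\bar u,y).\tag{C3}$$

The three-point identity, Young's inequality and (2) give

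$$B(\bar u,y)=B(\bar u,\bar y)+B(\bar y,y)+\langle\nabla F(\bar y)-\nabla F(y),\bar u-\bar y\rangle\le\beta\|\bar u-\bar y\|^2+2B(\bar y,y).$$

The same identity gives

$$B(2y-\bar y,\bar y)=B(2y-\bar y,y)+2B(y,\bar y)+B(\bar y,y)\ge B(\bar y,y).$$

Now use $2\rho\le\frac14+\frac D{4K}$, (3), and $\|\mu^k-\mu^{k-1}\|\le2$. We get

$$\frac\tau\kappa B(\bar u,y)\le2\rho\|\mu^k-\mu^{k-1}\|^2+H_1(\zeta')\le\tfrac12\Gamma(\mu^k,\pi^{k-1})+\frac DK+H_1(\zeta').$$

By (C1), Lemma 3.1 applies to $c=\tau\theta$, conditionally on the past and on $q_k'$. Substituting in (C3) gives

$$H_2(0)+\Gamma(\mu^*,\pi^k)\le\Psi_{k-1}+D/K+Y+H_1(\zeta').\tag{C4}$$

For $\lambda\le1/N$, the conditional expectation of $e^{\lambda Y}$ is at most $e^{272\lambda D/K}$.

***Step 2: The potential stays bounded.*** Let $\lambda_k=(1+1/K)^{-k}/(8N)$. First integrate over $q_k''$, applying Lemma 3.2 to $\lambda_kH_2$. This bounds the conditional expectation of $e^{\lambda_k\Psi_k}$ by

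$$\exp\Big(\lambda_{k-1}\big[H_2(0)+\Gamma(\mu^*,\pi^k)+2/K\big]\Big).$$

Next insert (C4) and integrate over $q_k$. Finally integrate over $q_k'$, applying Lemma 3.2 to $\lambda_{k-1}H_1$, which is determined by the past. We obtain

$$\mathbb E[e^{\lambda_k\Psi_k}\mid\text{past}]\le\exp\Big(\lambda_{k-1}\Big[\Psi_{k-1}+\frac{273D+10}K\Big]\Big).$$

Since $10\le15D$, the process $\exp(\lambda_k\Psi_k-288\lambda_0Dk/K)$ is a supermartingale. It starts below $e^{\lambda_0D}$, and $\lambda_k\ge\lambda_0/e$. By Ville's inequality, with probability at least $1-e^{-r}$,

$$W_k\Phi_k\le\Psi_k\le\Theta D\quad\text{for all }k\le K,\qquad\Theta:=800(1+Nr/D).\tag{C5}$$

***Step 3: The total weight grows.*** Work on the event (C5). Put $b_1=b/(2G)\in(0,\infty]$ and $b_2=\rho/(2\beta\Theta)$. Since $G_1\le G+2\beta$ and $\rho\le b/5$, we have $W_1\ge\min\{b_1,b_2\}$.

For $k\ge2$, we claim that

$$\tau_k\ge\min\{b_1,\sqrt{b_2W_{k-1}}\}.$$

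We check the three candidates for $\tau_k$. For $b/G_k$, the claim follows from (C2), (C5) and $b^2/D\ge8\rho$. For $\sqrt{\rho W_{k-1}/\beta}$, it is immediate. For $W_{k-1}$, it follows from $W_{k-1}\ge\min\{b_1,b_2\}$.

Since $W_k\le2W_{k-1}$ for $k\ge2$, the quantity $W_k/b_1+\sqrt{W_k/b_2}$ increases by at least $1/3$ at each iteration. Hence

$$W_K\ge\min\{Kb_1/6,\ K^2b_2/36\}.$$

***Final step.*** By (C5),

$$\bar F(\nu^K)\le\frac{\Theta D}{W_K}\le12\,\Theta G\sqrt{\frac D{mK}}+\frac{576\,\Theta^2\beta D}{K\min\{m,K+D\}}.\qquad∎$$

## Appendix D Proof of Theorem 4.3

***Step 1: The instances.*** Let $N_0=\lfloor N/2\rfloor$, $N_1=N-N_0$ and $1\le J'\le N_0-1$. Given times $t_1,\dots,t_{J'}$, put

$$\epsilon_j=\tfrac18\min\{1,\sqrt{D_0/(Mt_j)}\}.$$

A device starts idle and Off. If it is idle at a step $j\in[J']$ and plays a designated action, it commits to branch $j$. It is then On at step $j+1$ only, and waits Off afterwards. A device that never commits stays Off.

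At each step $n>N_0$, the noise is empty with probability $1-1/N_1$. Otherwise it is a table of independent bits indexed by $(j,a)$. The bit $(j,a)$ has mean $1/2$ if $a=a^*_{n,j}$, and mean $1/2-\epsilon_j$ otherwise. When a table appears, a device waiting in branch $j$ reads the bit $(j,a_{n-1})$. It becomes permanently On if the bit is $1$, and permanently Off otherwise. The unknown actions $a^*_{n,j}$ are drawn independently and uniformly.

Let $w_n$ be the probability that the first table appears at step $n$. Then $1/2\le\sum_nw_n\le1$. Target $j$ equals $1$ at step $j+1$, equals $\bar\gamma:=\frac12\sum_nw_n$ at step $N$, and is zero elsewhere. Define

$$\mathrm{gap}_j:=\big(1-\mu_{j+1}(\varphi)\big)+\big(\bar\gamma-\mu_N(\varphi)\big).$$

Both summands are nonnegative. Both vanish for the policy that commits to $j$ and plays the actions $a^*_{n,j}$.

***Step 2: The gap cannot be closed before day $t_j$.*** Let $\omega_j=\mu_{j+1}(\varphi)$ be the probability of committing to $j$. Let $\omega_{n,j}(a)$ be the probability of committing to $j$ and playing $a_{n-1}=a$, given that no table appears before step $n$. These numbers depend only on the policy, and $\sum_a\omega_{n,j}(a)=\omega_j$. Thus

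$$\mathrm{gap}_j\ge1-\omega_j+\epsilon_j\sum_nw_n\big(\omega_j-\omega_{n,j}(a^*_{n,j})\big)\ge\epsilon_j\sum_nw_n\big(1-\omega_{n,j}(a^*_{n,j})\big).$$

Fix a day $t\le t_j$, a pair $(n,j)$, and all the other unknown actions. Let $\mathbb P_a$ be the law of the past noises when $a^*_{n,j}=a$. Let $\mathbb P_\varnothing$ be their law when all bits of branch $j$ at step $n$ have mean $1/2-\epsilon_j$. Writing $\mathrm{kl}$ for the Bernoulli divergence,

$$\mathrm{KL}(\mathbb P_a\|\mathbb P_\varnothing)\le\frac{Mt}{N_1}\,\mathrm{kl}\big(\tfrac12,\tfrac12-\epsilon_j\big)\le\frac{3Mt\epsilon_j^2}{N_1}\le\frac3{32}\log|\mathcal A|.$$

Let $s_1$ and $s_0$ be the averages over $a$ of $\mathbb E_a\omega_{n,j}(a)$ and $\mathbb E_\varnothing\omega_{n,j}(a)$. Then $s_0\le1/|\mathcal A|$. Data processing and joint convexity give $\mathrm{kl}(s_1,s_0)\le\frac3{32}\log|\mathcal A|$.

On the other hand, $\mathrm{kl}(3/4,1/|\mathcal A|)\ge\frac16\log|\mathcal A|$. This is a direct computation for $|\mathcal A|=2$. For $|\mathcal A|\ge3$, it follows from $\mathrm{kl}(3/4,1/|\mathcal A|)\ge\frac34\log|\mathcal A|-0.57$. Hence $s_1\le3/4$, and

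$$\mathbb E\,\mathrm{gap}_j\ge\epsilon_j/8\qquad\text{on every day }t\le t_j.\tag{D1}$$

***Final step.*** For (a), take $J'=1$ and $t_1=T$. Let $f_n(s;\gamma)=G(\gamma-s)$ for $n\in\{2,N\}$, and $f_n=0$ otherwise. Then $F=G\,\mathrm{gap}_1$ has gradient norm $G$ and minimum zero. Summing (D1) over the days gives the claim.

For (b), let $J'$ be the minimum in the statement, and let $t_j=2^jt_0$. Request target $j$ on the days in $(t_{j-1},t_j]$, and any target on the other days. Take $f_n(s;\gamma)=\beta(\gamma-s)_+^2$ on $[0,1]$.

Only two of these functions are nonzero for each target, so the loss is $\beta$-smooth. Its value and gradient vanish at the optimum, and it is at least $\frac\beta2\mathrm{gap}_j^2$. By (D1) and Jensen's inequality, target $j$ contributes at least

$$\frac{t_j}2\cdot\frac\beta2\cdot\frac{\epsilon_j^2}{64}=2^{-14}\,\frac{\beta D_0}M.$$

Both bounds hold on average over the actions $a^*_{n,j}$, and therefore for at least one choice of them. ∎
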